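\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ddr}{\mathrm{d}}
\newcommand{\edr}{\mathrm{e}}
\newcommand{\F}{{}_1F_1}
\newcommand{\sopt}{\sigma_{\mathrm{opt}}^2}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Beta}{Beta}
\DeclareMathOperator{\Dir}{Dir}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\title{On the optimal proxy variance of the Beta distribution:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Marchal and Arbel (2017) which determines the optimal sub-Gaussian proxy variance of the Beta distribution. One integration by parts shows that the mean of the exponentially tilted distribution solves a Riccati equation. This mean is increasing, so it equals $1/2$ at most once. The whole theorem follows from these two facts by elementary calculus: the formula for the optimal proxy variance, the uniqueness of the root that enters it, the strict upper and lower bounds, and the symmetric case. The same equation also yields the corresponding results for the Bernoulli and Dirichlet distributions.
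\end{abstract}

\section{Introduction}

Many concentration inequalities start from a Gaussian bound on a moment-generating function \citep{BK80,BLM13}, and the best constant in such a bound has been computed for several classical distributions. The Bernoulli case goes back to \citet{KS98}; see also \citet{BK13} and \citet{BM13}. This note is concerned with the Beta distribution. We use the following terminology.

\begin{defi}[Sub-Gaussian variables]\label{def:subg}
Let $X$ be an integrable random variable with mean $\mu$. A number $\sigma^2\geq0$ is a proxy variance of $X$, and $X$ is called $\sigma^2$-sub-Gaussian, when
\[
\ln\E\big[\edr^{x(X-\mu)}\big]\leq\frac{\sigma^2x^2}{2}\quad\text{for every }x\in\R.
\]
The least such number is the optimal proxy variance $\sopt(X)$. If it equals $\Var[X]$, then $X$ is called strictly sub-Gaussian.
\end{defi}

For the $\Beta(\alpha,\beta)$ distribution, \citet{E16} found a proxy variance of order $1/(\alpha+\beta)$ and conjectured that $\frac{1}{4(\alpha+\beta+1)}$ is admissible. \citet{MA17} proved the conjecture and expressed $\sopt$ through the root of a transcendental equation. When $\alpha=\beta$, they compare two power series. When $\alpha\neq\beta$, they introduce a one-parameter family of candidate Gaussian bounds and derive an inhomogeneous second-order differential equation for the gap between each candidate and the moment-generating function. They then analyse a quadratic polynomial in its right-hand side, reach the optimal candidate by a continuity argument in the parameter, and discuss uniqueness separately.

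We are not aware of another proof of the full theorem. \citet{AMN20} and \citet{AMA25} describe $\sopt$ for general classes of distributions through the roots of $xK'(x)=2K(x)$, where $K$ is the centered cumulant-generating function. These roots must still be counted for each distribution, and for the Beta distribution \citet[Section 4.5]{AMN20} refer to the original proof. \citet{S23} derives Bernstein-type bounds from a recursion on central moments. His bounds include a Gaussian estimate for the lighter tail, which we meet again in \eqref{eq:light}, but they do not identify $\sopt$.

Our starting point is the textbook proof of the lemma of \citet{H63}. If $X$ takes values in $[0,1]$ and $m=\mu+K'$ is the mean of the exponentially tilted distribution, then $K''\leq m(1-m)\leq\frac14$. For the Beta distribution, the loss in the first inequality is known exactly:
\[
K''(x)+(\alpha+\beta)\frac{K'(x)}{x}=m(x)\big(1-m(x)\big).
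\]
Integrating this identity proves Elder's bound. Differentiating it shows that $xK'=2K$ has no more positive roots than $m=\frac12$, hence at most one. No power series, family of candidate bounds or general theorem on differential equations is needed.

The ingredients have precedents. The identity is the Riccati form of Kummer's equation, and appears together with the monotonicity of $m$ in \citet[Equation (3.5) and Theorem 3.1 of the arXiv version]{SK13}. The integration by parts behind it is the Stein identity of the Beta distribution \citep[see][]{D15}. We maximize $2K(x)/x^2$ as in \citet{AMN20}. The closest argument is that of \citet{S16}, who treats the Bernoulli distribution by computing the inflection points of $xK'-2K$ explicitly. What we add is that, with the weight $x^{\alpha+\beta}$ inserted between the two differentiations, this function is just as tractable for the Beta distribution; see \eqref{eq:B}.

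The note is organized as follows. Section~\ref{sec:main} states the theorem and Section~\ref{sec:ode} proves the one lemma it requires. Sections~\ref{sec:sym} and~\ref{sec:asym} deduce the cases $\alpha=\beta$ and $\alpha\neq\beta$. Section~\ref{sec:other}, which is not needed for the main theorem, turns to the Bernoulli and Dirichlet distributions.

\section{Optimal proxy variance for the Beta distribution}

\subsection{Notations and main result}\label{sec:main}

Let $\alpha,\beta>0$ and let $X\sim\Beta(\alpha,\beta)$, with density proportional to $t^{\alpha-1}(1-t)^{\beta-1}$ on $(0,1)$. We write
\[
s=\alpha+\beta,\qquad \mu=\E[X]=\frac{\alpha}{s},\qquad\text{so that}\qquad \Var[X]=\frac{\mu(1-\mu)}{s+1}.
\]
Kummer's confluent hypergeometric function serves only as a notation for two integrals:
\[
\E[\edr^{xX}]=\F(\alpha;s;x),\qquad \E[X\edr^{xX}]=\mu\,\F(\alpha+1;s+1;x).
\]

\begin{thm}[Marchal and Arbel, 2017]\label{thm:beta}
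Let $\sopt(\alpha,\beta)$ be the optimal proxy variance of $X\sim\Beta(\alpha,\beta)$, and consider the equation
\begin{equation}\label{eq:root}
\ln\F(\alpha;\alpha+\beta;x)=\frac{\alpha x}{2(\alpha+\beta)}\left(1+\frac{\F(\alpha+1;\alpha+\beta+1;x)}{\F(\alpha;\alpha+\beta;x)}\right).
\end{equation}
\begin{itemize}
\item If $\alpha\neq\beta$, then \eqref{eq:root} has exactly one non-zero real solution $x_0$. It has the sign of $\beta-\alpha$, and
\begin{equation}\label{eq:opt}
\sopt(\alpha,\beta)=\frac{\alpha}{(\alpha+\beta)x_0}\left(\frac{\F(\alpha+1;\alpha+\beta+1;x_0)}{\F(\alpha;\alpha+\beta;x_0)}-1\right).
\end{equation}
Moreover, $\Var[X]<\sopt(\alpha,\beta)<\frac{1}{4(\alpha+\beta+1)}$.
\item If $\alpha=\beta$, then \eqref{eq:root} has no non-zero real solution, and $\Var[X]=\sopt(\alpha,\alpha)=\frac{1}{4(2\alpha+1)}$.
\end{itemize}
\end{thm}

The point $x=0$ always solves \eqref{eq:root}, which is why uniqueness concerns non-zero solutions. The right-hand side of \eqref{eq:opt} tends to $\Var[X]$ as $x_0\to0$, so the formula also holds for $\alpha=\beta$ when read as a limit at $x_0=0$.

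\begin{cor}
Among Beta distributions, the strictly sub-Gaussian ones are exactly the symmetric ones.
\end{cor}

The proof is written in terms of the functions
\[
K(x)=\ln\E\big[\edr^{x(X-\mu)}\big],\qquad m(x)=\frac{\E[X\edr^{xX}]}{\E[\edr^{xX}]}=\mu+K'(x),
\]
\[
h(x)=\frac{2K(x)}{x^2},\qquad D(x)=xK'(x)-2K(x).
\]
As $X$ is bounded, $K$ is smooth, with $K(0)=K'(0)=0$ and $K''(0)=\Var[X]$. Thus $D(0)=D'(0)=0$, and $h$ extends continuously by $h(0)=\Var[X]$. Definition~\ref{def:subg} and a differentiation give
\begin{equation}\label{eq:sup}
\sopt(X)=\sup_{x\in\R}h(x),\qquad h'(x)=\frac{2D(x)}{x^3}\quad(x\neq0).
\end{equation}
Since $D(x)=x(\mu+m(x))-2\ln\E[\edr^{xX}]$, Equation~\eqref{eq:root} reads $D(x)=0$. The right-hand side of \eqref{eq:opt} is $K'(x_0)/x_0$, which equals $h(x_0)$ at any non-zero root $x_0$ of $D$. Our task is therefore to find the zeros of $D$ and the maximum of $h$.

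Replacing $X$ by $1-X$ exchanges $\alpha$ and $\beta$, and turns $K(x)$, $h(x)$, $D(x)$ into $K(-x)$, $h(-x)$, $D(-x)$. We call this operation \emph{reflection}.

\subsection{Connection with a Riccati equation}\label{sec:ode}

\begin{lem}\label{lem:key}
We have $m'>0$ on $\R$, and for $x>0$,
\begin{align}
(x^sK')'&=x^s\,m(1-m),\label{eq:A}\\
(x^sD')'&=x^{s+1}\,m'\,(1-2m).\label{eq:B}
\end{align}
\end{lem}

\begin{proof}
Denote by $\E_x[Y]=\E[Y\edr^{xX}]/\E[\edr^{xX}]$ the tilted expectation. Then $m=\E_x[X]$, and $m'=\E_x[X^2]-m^2$ is the variance of a non-degenerate distribution, hence positive.

The function $t\mapsto t^\alpha(1-t)^\beta\edr^{xt}$ vanishes at $0$ and $1$. Its derivative
\[
\big(\alpha-st+xt(1-t)\big)\,t^{\alpha-1}(1-t)^{\beta-1}\edr^{xt}
\]
therefore has integral zero, which means that $\alpha-sm+x(m-m^2-m')=0$. As $\alpha-sm=-sK'$ and $m'=K''$, this is
\begin{equation}\label{eq:riccati}
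xK''+sK'=x\,m(1-m).
\end{equation}
Multiplying by $x^{s-1}$ gives \eqref{eq:A}. Next, $D'=xK''-K'$, so that \eqref{eq:riccati} yields
\[
x^sD'=x^{s+1}m(1-m)-(s+1)\,x^sK'.
\]
Differentiate and use \eqref{eq:A}. The two terms $(s+1)x^sm(1-m)$ cancel, and \eqref{eq:B} remains.
\end{proof}

Both $x^sD'$ and $D$ are continuous on $[0,\infty)$ and vanish at $0$. By \eqref{eq:B} and \eqref{eq:sup}, a constant sign therefore passes from $1-2m$ to $x^sD'$, then to $D$ and to $h'$. That is, for $0<b\leq\infty$:
\begin{equation}\label{eq:sign}
\text{if $1-2m$ is positive (resp.\ negative) on $(0,b)$, then so are $D$ and $h'$.}
\end{equation}

\subsection{The symmetric Beta distribution is strictly sub-Gaussian}\label{sec:sym}

If $\mu\geq\frac12$, then $m>m(0)=\mu\geq\frac12$ on $(0,\infty)$, so $D$ and $h'$ are negative there by \eqref{eq:sign}. Together with reflection, this gives
\begin{equation}\label{eq:light}
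D(x)<0\ \text{ and }\ h(x)<\Var[X]\qquad
\begin{cases}
\text{for all }x>0,&\text{if }\mu\geq\frac12,\\
\text{for all }x<0,&\text{if }\mu\leq\frac12.
\end{cases}
\end{equation}
When $\alpha=\beta$, both lines apply. Hence $D$ vanishes only at $0$, and $\sopt(X)=h(0)=\Var[X]=\frac{1}{4(s+1)}$. This is the second part of Theorem~\ref{thm:beta}.

\subsection{Optimal proxy variance for the non-symmetric Beta distribution}\label{sec:asym}

By reflection we may assume that $\alpha<\beta$, that is, $\mu<\frac12$.

\subsubsection{Proof of the formula and of the lower bound}

As $m(0)<\frac12$, \eqref{eq:sign} shows that $h$ is strictly increasing just to the right of $0$, so it takes values above $h(0)=\Var[X]$. On the other hand, $h<\Var[X]$ on $(-\infty,0)$ by \eqref{eq:light}, and $h(x)\leq2/x$ for $x>0$ because $X-\mu\leq1$. The supremum of $h$ is thus attained at some $x_0>0$, and \eqref{eq:sup} gives
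\[
D(x_0)=0,\qquad \sopt(X)=h(x_0)>\Var[X].
\]

We now show that $x_0$ is the only non-zero root of $D$. There is no negative root, by \eqref{eq:light}. Suppose there were two positive roots. Since $D(0)=0$, Rolle's theorem would give two positive zeros of $D'$, hence of $x^sD'$. The latter function also vanishes at $0$, so its derivative would in turn have two positive zeros. By \eqref{eq:B}, $m$ would take the value $\frac12$ twice, contradicting $m'>0$.

\subsubsection{Proof of the upper bound}

We have $m(1-m)\leq\frac14$, with equality at one point at most. Integrating \eqref{eq:A} gives, for $x>0$,
\[
K'(x)=x^{-s}\int_0^x y^s\,m(y)\big(1-m(y)\big)\,\ddr y<\frac{x}{4(s+1)}.
\]
A second integration gives $K(x_0)<\frac{x_0^2}{8(s+1)}$, that is, $\sopt(X)=h(x_0)<\frac{1}{4(s+1)}$. The proof of Theorem~\ref{thm:beta} is complete.\qed

\begin{rem}
For $\alpha<\beta$, the only critical point of $h$ on $(0,\infty)$ is its maximizer $x_0$. Hence $D>0$ on $(0,x_0)$ and $D<0$ on $(x_0,\infty)$, which justifies solving \eqref{eq:root} by bisection.
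\end{rem}

\section{Relations to other distributions}\label{sec:other}

\subsection{Optimal proxy variance for the Bernoulli distribution}

The Bernoulli distribution is the case $s=0$ of the argument above. The count of zeros then rests on the same inflection point as the proof of \citet{S16}, and we recover the constant of \citet{KS98}.

\begin{thm}[Bernoulli distribution]\label{thm:bern}
The optimal proxy variance of a Bernoulli variable with mean $\mu\in(0,1)$ equals $\frac14$ if $\mu=\frac12$, and $\frac{1-2\mu}{2\ln((1-\mu)/\mu)}$ otherwise.
\end{thm}

\begin{proof}
Since $X^2=X$, the tilted variance is $m'=m(1-m)>0$, which is \eqref{eq:riccati} with $s=0$. So \eqref{eq:A} and \eqref{eq:B} hold with the weight $x^s$ replaced by $1$. Recalling that $K'(0)=D'(0)=0$, and that $1-X$ is again Bernoulli, we see that Sections~\ref{sec:sym} and~\ref{sec:asym} apply unchanged. This settles the case $\mu=\frac12$, and otherwise it suffices to exhibit a non-zero root of $D$. At $x_0=2\ln\frac{1-\mu}{\mu}$ we have
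\[
\E[\edr^{x_0X}]=\frac{1-\mu}{\mu}=\edr^{x_0/2},\qquad m(x_0)=1-\mu.
\]
Thus $D(x_0)=x_0(\mu+m(x_0))-x_0=0$ and $\sopt(X)=K'(x_0)/x_0=(1-2\mu)/x_0$.
\end{proof}

\subsection{Optimal proxy variance for the Dirichlet distribution}

Let $d\geq2$ and $\bX=(X_1,\dots,X_d)^\top\sim\Dir(\alpha_1,\dots,\alpha_d)$. In other words, $X_i=G_i/(G_1+\dots+G_d)$, where the $G_i$ are independent Gamma variables with shapes $\alpha_i>0$ and unit scale. Put $s=\sum_i\alpha_i$ and $\alpha_{\max}=\max_i\alpha_i$, so that $X_i\sim\Beta(\alpha_i,s-\alpha_i)$. \citet{MA17} define a proxy variance of $\bX$ as a common proxy variance of the variables $\boldsymbol{u}^\top\bX$, where $\boldsymbol{u}$ ranges over the simplex $\{u_i\geq0,\ \sum_iu_i=1\}$. Their result can be stated as follows, with $\|\cdot\|$ the Euclidean norm.

\begin{thm}[Dirichlet distribution]\label{thm:dir}
The optimal proxy variance of $\bX$ in this sense is $\sigma_{\max}^2=\sopt(\alpha_{\max},s-\alpha_{\max})$. More precisely, for every $\bl\in[0,\infty)^d\cup(-\infty,0]^d$,
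\begin{equation}\label{eq:dir}
\ln\E\big[\edr^{\bl^\top(\bX-\E[\bX])}\big]\leq\frac{\sigma_{\max}^2\|\bl\|^2}{2}.
\end{equation}
\end{thm}

We follow their reduction to the marginals. It relies on a monotonicity property of $\sopt$, which we derive from \eqref{eq:riccati}.

\begin{proof}
We first show that, for fixed $s$, $\sopt(s\mu,s(1-\mu))$ is a non-increasing function of $\delta=|\frac12-\mu|$. Theorem~\ref{thm:beta} shows that it is largest at $\delta=0$, so by reflection we may take $\mu=\frac12-\delta$ with $\delta>0$. Write $K_\delta$ and $h_\delta$ for the corresponding functions, and set $j_\delta(y)=K_\delta'(\delta y)/\delta$. For $y>0$, Equation~\eqref{eq:riccati} and the definition of $h$ become
\[
j_\delta'+\frac{s}{y}\,j_\delta=\frac14-\delta^2(j_\delta-1)^2,\qquad h_\delta(\delta y)=\frac{2}{y^2}\int_0^yj_\delta(z)\,\ddr z.
\]
For $0<\delta<\varepsilon<\frac12$, the difference $w=j_\delta-j_\varepsilon$ therefore satisfies
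\[
w'+\frac{s}{y}\,w\geq\delta^2\big((j_\varepsilon-1)^2-(j_\delta-1)^2\big)=cw,\qquad\text{where } c=\delta^2(2-j_\delta-j_\varepsilon).
\]
So $y^sw(y)\exp(-\int_0^yc)$ is non-decreasing. It vanishes at $0$, whence $w\geq0$ and $h_\delta(\delta y)\geq h_\varepsilon(\varepsilon y)$ for $y>0$. Both $h_\delta$ and $h_\varepsilon$ attain their maximum on $(0,\infty)$, and the monotonicity follows.

If $\alpha_i\neq\alpha_{\max}$, then $\alpha_i\leq\min(\alpha_{\max},s-\alpha_{\max})$, so $|\frac s2-\alpha_i|\geq|\frac s2-\alpha_{\max}|$. Consequently every $X_i$ is $\sigma_{\max}^2$-sub-Gaussian.

Now let the $\lambda_k$ have a common sign, and fix $i<d$. The variable $Z=\sum_{k>i}\lambda_kX_k/(1-X_i)$ has that sign too. It is independent of $X_i$, because a vector of independent unit-scale Gamma variables divided by its sum is independent of that sum. The functions $t\mapsto\edr^{\lambda_it}$ and $t\mapsto\E[\edr^{(1-t)Z}]$ are monotone in opposite directions, so their values at $X_i$ have non-positive covariance (Chebyshev's inequality). This says that
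\[
\E\big[\edr^{\sum_{k\geq i}\lambda_kX_k}\big]\leq\E\big[\edr^{\lambda_iX_i}\big]\,\E\big[\edr^{\sum_{k>i}\lambda_kX_k}\big],
\]
an instance of the negative association of the Dirichlet distribution \citep{JP83}. By induction, $\E[\edr^{\bl^\top\bX}]\leq\prod_i\E[\edr^{\lambda_iX_i}]$, and \eqref{eq:dir} follows.

Vectors of the simplex have norm at most $1$, so taking $\bl=x\boldsymbol{u}$ shows that $\sigma_{\max}^2$ is a proxy variance of $\bX$. No smaller number works for a coordinate with parameter $\alpha_{\max}$.
\end{proof}

\begin{rem}
Inequality \eqref{eq:dir} does not extend to all of $\R^d$ in general. For $d=2$ and $\bl=(x,-x)^\top$, we have $\bl^\top(\bX-\E[\bX])=2x(X_1-\E[X_1])$ and $\|\bl\|^2=2x^2$, so the best constant in this direction is $2\sigma_{\max}^2$.
\end{rem}

\end{document}
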